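\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\E}{\mathds{E}}
\newcommand{\Pp}{\mathds{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{\noindent Theorem}
\newtheorem{prop}{\noindent Proposition}
\newtheorem{lem}{\noindent Lemma}

\begin{document}

\title{Limiting behavior of the stationary search cost when items move only part of the way to the front}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stationary search cost for partial moves}
\institute{}
\maketitle

\begin{abstract}
A list of $n$ items receives independent requests. A requested item with $x$ items above it is put back below $\lfloor Ux\rfloor$ of them, where $U\in[0,1)$ is random or constant. Move-to-front is the case $U=0$. We study the stationary search cost at depths tending to infinity, when the rescaled empirical measure of the popularities converges to a L\'evy measure. We first prove that, for every law of $U$, the tail of the search cost is asymptotically no larger than under move-to-front. We then obtain its exact limit when $\Pp(U<s)/s$ is non-increasing and the L\'evy measure satisfies a logarithmic moment condition. This class contains reinsertion at a uniformly chosen place, but not a constant $U>0$. In the $\gamma$-stable case the tail constant is an explicit product. For inverse-square popularities, uniform reinsertion costs asymptotically $4/\pi$ times the optimum, against $\pi/2$ for move-to-front.

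\keywords{problem of heaps \and self-organizing list \and move-fraction rule \and stable subordinator \and exponential functional}
\subclass{MSC 60K35 \and MSC 60G52 \and MSC 68P10}
\end{abstract}

\section{Introduction}

Self-organizing lists go back to Tsetlin \cite{tsetlin} and McCabe \cite{mccabe}. A heap contains $n$ items, and successive requests are independent, item $i$ being chosen with an unknown probability $p_i$. The cost of a request is the number of items lying above the requested one. After each request a fixed rule moves that item upwards, so that popular items tend to gather near the top. The basic question is how the law of the search cost at equilibrium depends on the popularities and on the rule.
\\[1ex]
For the move-to-front rule much is known. Kingman \cite{kingman} took the $p_i$ to be normalized increments of a $\gamma$-stable subordinator, and found that the mean cost stays bounded exactly when $\gamma<1/2$. Leisen, Lijoi and Paroissin \cite{llp} computed all the limiting moments in this model, with threshold $\gamma<1/(k+1)$ for the $k$--th one. Other subordinators are treated in \cite{lp,kll}, independent weights in \cite{bp,bhp}, and fluid limits in \cite{fagin,jel,bf,hh}. The mean cost is at most $\pi/2$ times that of the best fixed order \cite{chs}, a ratio approached when $p_i\propto i^{-2}$ \cite{gms}. All these works use the fact that the list is ordered by the times of the last requests.
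\\[1ex]
At the opposite end is the transposition rule, which advances the item by one place. Its stationary law is also explicit. Rivest \cite{rivest} showed that it is cheaper than move-to-front on average, and Coester \cite{coester} recently proved that its mean cost is within one unit of the optimum. Between the two lie the rules that advance the item by a fraction of its depth, for which Sleator and Tarjan \cite{st} gave worst-case bounds. Shorter moves are generally expected to be cheaper at equilibrium \cite{survey}, and such comparisons are known when all items but one are equally popular \cite{kr}. For fractional moves, however, we know of no usable formula for the stationary law, no limit law for the stationary cost, and no general comparison with move-to-front.
\\[1ex]
Here we study these rules at equilibrium. The depth of the requested item is multiplied by a variable $U\in[0,1)$. We look at depths of order $m\to\infty$ and assume that the rescaled empirical measure of the weights converges to a L\'evy measure. Theorem~\ref{thm:comp} shows that move-to-front is then asymptotically the worst rule, at every rescaled depth and for every law of $U$. Theorem~\ref{thm:limit} gives the exact limit when $\Pp(U<s)/s$ is non-increasing, under a logarithmic moment condition on the small weights. For the same rules, Theorem~\ref{thm:stable} gives the tail constant in Kingman's stable model, the threshold for bounded moments, and the growth of the moments at and beyond the threshold. The main difficulty is that time goes to infinity before $n$ does. One has to exclude macroscopic oscillations of the list, and a law of large numbers on bounded time intervals does not do this.
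\\[1ex]
The paper is organized as follows. Section~2 describes the model and gives two a priori bounds. Section~3 contains the comparison with move-to-front, Section~4 the limit theorem, and Section~5 the stable case.

\section{The model}

Let $w_1\ge\dots\ge w_n>0$ be weights, which may depend on $n$, and put $W_n=\sum_i w_i$ and $p_i=w_i/W_n$. Let $X_i\in\{0,\dots,n-1\}$ be the number of items above item $i$. A \emph{rule} is given by a random variable $U$ with values in $[0,1)$. Each request carries an independent copy of $U$, its \emph{mark}. The requested item moves from $X_i$ to $\lfloor UX_i\rfloor$, and the items that it passes move down by one place. We write
\[
G(s)=\Pp(U<s),\qquad \kappa=\E(1-U)>0,
\]
and $\E_U$ for expectation over $U$ alone. For uniform $U$ the item goes to a uniformly chosen place above it. This is a weighted analogue of the random-to-below shuffle of \cite{gl}.

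Every item not on top moves strictly upwards when requested, so the moves generate the symmetric group and the chain is irreducible. We run it in continuous time, item $i$ being requested at rate $w_i$, and we always take it stationary. The search cost $S_n$ satisfies $\Pp(S_n>x)=\sum_ip_i\Pp(X_i>x)$.
\\[1ex]
Choose a depth scale $m=m_n\to\infty$ and set
\[
x_i=\frac{X_i}{m},\qquad \nu_n=\frac1m\sum_i\delta_{w_i},\qquad \mu_n=\frac1m\sum_i\delta_{(w_i,x_i)},\qquad \bar\mu_n=\E\mu_n .
\]
We assume that there is a measure $\nu\ne0$ on $(0,\infty)$, with $\int\min\{1,w\}\,\ddr\nu<\infty$, such that
\begin{equation}\tag{A}
\int(1-\edr^{-sw})\,\nu_n(\ddr w)\longrightarrow\psi(s):=\int(1-\edr^{-sw})\,\nu(\ddr w)\qquad\text{for all }s>0 .
\end{equation}
By the continuity theorem for Laplace transforms, $\min\{1,w\}\nu_n$ then converges weakly to $\min\{1,w\}\nu$. Multiplying all weights by a constant does not change the stationary law, so (A) covers independent weights as well as the Zipf and stable models of Section~5. Put $N(r)=\nu(r,\infty)$ and $N=N(0)\in(0,\infty]$. For a measure $\eta$ in the variables $(w,x)$, let $M_\eta(y)=\int_{x>y}w\,\ddr\eta$. The quantity to be studied is
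\[
M_n(y):=M_{\bar\mu_n}(y)=\frac{W_n}{m}\,\Pp(S_n>my).
\]

The limit will be described by the following object. A \emph{profile} is a measure $\eta(\ddr w,\ddr y)=\nu(\ddr w)\eta_w(\ddr y)$, where $\eta_w$ is the law of a variable $Y_w\in(0,N)$ independent of $U$, such that for $0<y<N$
\begin{equation}\label{eq:fill}
\int\Pp(Y_w\le y)\,\nu(\ddr w)=y,\qquad v(y):=\int w\,\Pp(UY_w<y\le Y_w)\,\nu(\ddr w)<\infty,
\end{equation}
and, for $\nu$-almost every $w$,
\begin{equation}\label{eq:bal}
v(y)\,\eta_w(\ddr y)=w\,\Pp(UY_w<y\le Y_w)\,\ddr y .
\end{equation}
Thus the items fill the available places and sink at speed $v$. Equation \eqref{eq:bal} says that those of weight $w$ cross each level equally often in both directions.

\begin{lem}\label{lem:apriori}
Let $\eta$ be a profile. For $r,y>0$ and $\nu$-almost every $w$,
\begin{align}
\int_{w>r}w\,(\kappa x-N(r))^+\,\ddr\eta&\le N(r)\int_{w\le r}w\,\ddr\nu,\label{eq:ap1}\\
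\kappa w\int(x-y)^+\,\eta_w(\ddr x)&\le M_\eta(y).\label{eq:ap2}
\end{align}
The same bounds hold for $\eta=\bar\mu_n$, with $\nu_n$ in place of $\nu$.
\end{lem}

\begin{proof}
Consider first the list. Call an item heavy if $w_i>r$ and light otherwise, and let $k$ be the number of heavy items. As in \cite{st}, count inversions, here the pairs in which a light item is above a heavy one. A light request creates at most $k$ of them. A request for a heavy item $i$ removes at least $((1-U)X_i-k)^+$. Stationarity and Jensen's inequality give \eqref{eq:ap1}.

Next, $(X_i-my)^+$ increases only when an item $j$ with $x_j>y$ is requested, and then by at most one. It loses at least a fraction $1-U$ of its value when $i$ is requested. This gives \eqref{eq:ap2}.

For a profile, let $f$ be the density of $\eta((r,\infty)\times\ddr y)$. Split $v=v_++v_-$ according to whether $w>r$ or $w\le r$. By \eqref{eq:bal}, $fv=v_+$, that is, $(1-f)v_+=fv_-$. The integral of $fv_-$ is at most the right side of \eqref{eq:ap1}. The integral of $(1-f)v_+$ equals $\int_{w>r}w\,\E_U\int_{Ux}^x(1-f)\,\ddr\eta$, which is at least the left side. Finally, integrating \eqref{eq:bal} over $(y,N)$, where $v\le M_\eta(y)$, gives \eqref{eq:ap2}. \hfill$\square$
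\end{proof}

In both cases the lemma implies
\begin{gather}
M_\eta(y)\le2\int_{w\le r}w\,\ddr\nu\qquad\text{if }N(r)\le\kappa y/2,\label{eq:tail}\\
\int_{w>R,\,x>2y}w\,\ddr\eta\le\frac{N(R)M_\eta(y)}{\kappa y}.\label{eq:ui}
\end{gather}
By (A) and \eqref{eq:tail}, $M_n(y)$ is bounded in $n$ for each $y>0$. Then \eqref{eq:ap2} prevents items with weights in a compact subset of $(0,\infty)$ from escaping to $x=\infty$, and \eqref{eq:ui} makes large weights negligible away from $x=0$.

Hence every subsequence has a further one along which $\mu_n$ converges in law, for the vague topology on $(0,\infty)\times[0,\infty)$, to a random measure $\mu$. Its first marginal is $\nu$, and its second marginal is dominated by Lebesgue measure. The variables $\Lambda_n(y)=M_{\mu_n}(y)$ are uniformly integrable. With $\bar\mu=\E\mu$, we have
\begin{equation}\label{eq:conv}
\int wf(x)\,\ddr\bar\mu_n\longrightarrow\int wf(x)\,\ddr\bar\mu
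\end{equation}
for every bounded, almost everywhere continuous $f$ that vanishes near $0$. In particular $M_n(y)\to M_{\bar\mu}(y)$. In the next two sections $\mu$ denotes any such limit.

\section{Comparison with the move-to-front rule}

In this section the law of $U$ is arbitrary. Fix a countable dense subset of $(0,\infty)$ containing no atom of $\nu$. Call $A=(\alpha,\alpha')$ \emph{admissible} if its endpoints belong to this set and $\nu(A)>0$. The random function
\[
a(x)=\mu(A\times(x,\infty))/\nu(A)
\]
is Lipschitz and decreases from $1$ to $0$. For a function $f$ vanishing at infinity, put $\G f(x)=f(x)-\E_Uf(x/U)$, with $x/0=\infty$. Then
\[
\nu(A)\,\G a(x)=\int_{w\in A,\,z>x}G(x/z)\,\mu(\ddr w,\ddr z).
\]

\begin{lem}\label{lem:gaps}
Almost surely:
\begin{itemize}
\item[(a)] for every admissible $A$ and every $x>0$ with $a(x)>0$, one has $\G a(x)>0$;
\item[(b)] the second marginal of $\mu$ is Lebesgue measure on $(0,N)$.
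\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\theta<1$ be the smallest point of the support of $U$. Then $\G a(x)=0$ exactly when $a$ is constant on $(x,x/\theta)$, which settles the case $\theta=0$.

Suppose $\theta>0$. Let $J\subset(0,\infty)$ be an open interval with positive rational endpoints. Let $f=f_0^2$, where $f_0$ is smooth, positive on $J$ and zero elsewhere. Put $Z_n=\int_{w\in A}f(x)\,\ddr\mu_n$ and $\Lambda_n=\Lambda_n(\inf J)$. The jumps of $Z_n$ are $O(1/m)$ and occur at total rate at most $m\Lambda_n$. Since $|f'|\le C\sqrt f$, the generator $\mathcal L$ of the list satisfies
\[
\mathcal LZ_n\ge\alpha\int_{w\in A}\E_Uf(Ux)\,\ddr\mu_n-\alpha'Z_n-C\Lambda_n\sqrt{Z_n}-C(1+\Lambda_n)/m .
\]
For fixed $\lambda\ge1$, stationarity of $\edr^{-\lambda Z_n}$ gives $\E[\edr^{-\lambda Z_n}\mathcal LZ_n]=O(1/m)$. In the limit,
\[
\E\Big[\edr^{-\lambda Z}\int_{w\in A}\E_Uf(Ux)\,\ddr\mu\Big]\le C\lambda^{-1/2},\qquad Z=\int_{w\in A}f\,\ddr\mu .
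\]
Let $\lambda\to\infty$, and note that $\E_Uf(Ux)>0$ for $x\in J/\theta$. It follows that, almost surely, if $a$ is constant on $J$ then it is constant on $J/\theta$. So $\G a(x)=0$ makes $a$ constant on every interval $(x\theta^{-j},x\theta^{-j-1})$, $j\ge0$, and then $a(x)=0$.

(b) Let $k=\lfloor my\rfloor$, let $r<\alpha$ not be an atom of $\nu$, and consider $\sum_{w_i>r}\min\{X_i,k\}$. A light request raises this sum by at most $k$. A heavy request lowers it by the number of light items passed among the first $k$ places. Let $\lambda_r$ be Lebesgue measure minus the second marginal of $\mu$ restricted to $w>r$. Stationarity gives, in the limit,
\[
\alpha\,\nu(A)\,\E\int_0^y\G a\,\ddr\lambda_r\le y\int_{w\le r}w\,\ddr\nu .
\]
Since $\lambda_r\ge\lambda_0\ge0$, letting $r\to0$ shows that $\int\G a\,\ddr\lambda_0=0$ almost surely, for every admissible $A$. By (a), the second marginal is Lebesgue measure up to the supremum of its support. Its total mass is $N$. \hfill$\square$
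\end{proof}

The next inequality is modelled on the closure theorem for increasing failure rate averages \cite{bem}. We prove it by a maximum principle for a quantity that depends only on the relative order of two groups of items. The motion of the other items therefore need not be known.

\begin{prop}\label{prop:ifra}
Let $A=(\alpha,\alpha')$ and $B=(\beta,\beta')$ be admissible, with $\beta'<\alpha$, and let $a$ and $b$ be the associated functions. Then $a\le b^{\alpha/\beta'}$ almost surely.
\end{prop}

\begin{proof}
Fix $1<c<\alpha/\beta'$ and $\eps>0$, and put $d=a-b^c$ and $D=\max d\ge0$. It is enough to show that $D\le\eps$ almost surely. As $b(x)\ge1-x/\nu(B)$, there is a non-random $\delta>0$ such that $d\le\eps$ on $[0,2\delta]$.

Take $h<1$ so small that $\Delta:=\psi(h)<\delta/6$ and $c\beta'h<1/2$, and run the list during $[0,h]$. Along a further subsequence, the empirical measures at times $0$ and $h$ converge jointly. A tilde will refer to time $h$. By stationarity, $\tilde D$ has the law of $D$.

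The number of distinct items requested is $m(\Delta+o(1))$ in probability. While an item is not requested, it sinks by at most this number of places. The unrequested items keep their relative order. So, up to $o(1)$, for each $x\ge2\delta$ there is $z\in[x-\Delta,x]$ such that an unrequested item ends beyond $x$ exactly when it starts beyond $z$. An item requested once, with mark $U_i$, ends within $2\Delta+o(1)$ of $U_ix_i$. For weights in $A\cup B$, one request has probability $w_ih+O(h^2)$, and several requests have probability $O(h^2)$.

Given the initial list, the requests and marks of different items are independent. The Glivenko--Cantelli theorem therefore yields, in the limit and for all $x\ge2\delta$,
\begin{align*}
\tilde a(x)&\le a(z)-\alpha h\,\G a(z)+Ch\,e_h,\\
\tilde b(x)&\ge b(z)-\beta'h\,\G b(z)-Ch\,e_h .
\end{align*}
Here $C$ is non-random and
\[
e_h=h+\sup_{t\ge\delta}\E_U\Big[(a+b)\Big(\frac{t-3\Delta}{U}\Big)-(a+b)\Big(\frac{t+3\Delta}{U}\Big)\Big].
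\]
We have $e_h\le3$, and $e_h\to0$ as $h\to0$ by uniform continuity.

Since $b$ is non-increasing, $b^{c-1}\G b\le\G(b^c)$. Convexity of $t\mapsto t^c$ then gives
\[
\tilde d(x)\le d(z)-c\beta'h\,\G d(z)-(\alpha-c\beta')h\,\G a(z)+Ch\,e_h .
\]
Moreover $\G d(z)\ge d(z)-D$. Hence $\tilde D\vee\eps-D\vee\eps\le h\,\Xi_h$, where
\[
\Xi_h=\max\Big\{-\frac{(D-\eps)^+}{h},\;Ce_h-\inf_{z\ge\delta}\Big[\frac{D-d(z)}{2h}+(\alpha-c\beta')\G a(z)\Big]\Big\}.
\]
Thus $\E\,\Xi_h\ge0$. On the other hand, $\Xi_h\le3C$ and $\limsup_{h\to0}\Xi_h\le0$. On the event $\{D>\eps\}$, the set $\{d=D\}$ is a compact subset of $(0,\infty)$ on which $a>0$. By Lemma~\ref{lem:gaps}(a), the continuous function $\G a$ has a positive minimum there, so $\limsup_{h\to0}\Xi_h<0$ on this event. Fatou's lemma gives $\Pp(D>\eps)=0$. \hfill$\square$
\end{proof}

\begin{thm}\label{thm:comp}
Assume {\rm(A)}. For every law of $U$ on $[0,1)$ and every $0<y<N$,
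\[
\limsup_{n\to\infty}\frac{W_n}{m}\,\Pp(S_n>my)\le\psi'\big(\psi^{-1}(y)\big).
\]
For the move-to-front rule the limit exists and equals the right side.
\end{thm}

\begin{proof}
Write $\mu=\nu(\ddr w)\mu_w(\ddr x)$, and put $F(w)=\mu_w(y,\infty)$ and $t=\psi^{-1}(y)$. Shrinking $A$ and $B$ in Proposition~\ref{prop:ifra} shows that $F(w)^{1/w}$ is non-increasing outside a $\nu$-null set. So $H(w)=F(w)-\edr^{-wt}$ is non-negative for $w<w_0$ and non-positive for $w>w_0$, for some $w_0\in[0,\infty]$.

By Lemma~\ref{lem:gaps}(b), $\int(1-F)\,\ddr\nu=y=\psi(t)$, so that $\int H\,\ddr\nu=0$. If $w_0=\infty$, then $H=0$ almost everywhere. Otherwise $\int wH\,\ddr\nu=\int(w-w_0)H\,\ddr\nu\le0$. In both cases $M_\mu(y)\le\int w\edr^{-wt}\,\ddr\nu=\psi'(t)$, and \eqref{eq:conv} gives the bound.

The last assertion is the classical fluid limit \cite{fagin,jel}. Under move-to-front the items are ordered by $\mathbf e_i/w_i$, with independent standard exponential variables $\mathbf e_i$. By the law of large numbers, $\bar\mu_w$ is the law of $\psi(\mathbf e/w)$, where $\mathbf e$ is standard exponential. \hfill$\square$
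\end{proof}

\section{Limiting distribution of the stationary search cost}

We now assume that
\begin{equation}\tag{H}
s\mapsto G(s)/s\ \text{ is non-increasing on }(0,1].
\end{equation}
This holds whenever $U$ has a non-increasing density, possibly together with an atom at $0$. It implies that $G$ is continuous on $(0,1]$ and that $G(s)\ge s$. For the convergence we shall also need
\begin{equation}\tag{L}
\int_0^1w(\log w)^2\,\nu(\ddr w)<\infty .
\end{equation}

\begin{lem}\label{lem:proc}
Assume {\rm(H)} and let $\eta$ be a profile. Then $u(y)=v(y)/y$ is continuous, positive and strictly decreasing on $(0,N)$. For $\nu$-almost every $w$, the law $\eta_w$ is invariant for the process that moves at speed $v$ and is multiplied by an independent copy of $U$ at rate $w$.
\end{lem}

\begin{proof}
We have $u(y)=\int_{z\ge y}w\,y^{-1}G(y/z)\,\eta(\ddr w,\ddr z)$. Continuity follows by dominated convergence. By (H), $u(y)-u(y')\ge\int_{y\le z<y'}(w/z)\,\ddr\eta>0$ for $y<y'$.

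Let $\tau$ be a primitive of $1/v$, and let $F$ and $F^+$ be the distribution functions of $Y_w$ and $UY_w$. Equation \eqref{eq:bal} reads $vF'=w(F^+-F)$. Thus $vF'\le w(1-F)$, which forces $\tau(N-)=\infty$, and the process never reaches $N$. If $\Pp(U=0)>0$, then $v$ is bounded below near $0$ and the process leaves $0$ at once. Solving the linear equation for $F$ in the variable $\tau$ gives
\begin{equation}\label{eq:fixed}
\tau(Y_w)\overset{d}{=}\tau(UY_w)+\mathbf e/w,
\end{equation}
with $\mathbf e$ an independent standard exponential variable. So $\eta_w$ is invariant for the chain of positions just before jumps. The jump times form a Poisson process, so $\eta_w$ is also invariant for the process itself. \hfill$\square$
\end{proof}

Conversely, differentiating the distribution function in \eqref{eq:fixed} gives \eqref{eq:bal} with $1/\tau'$ in place of $v$.

\begin{prop}\label{prop:exist}
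Under {\rm(H)} a profile exists.
\end{prop}

\begin{proof}
Suppose first that $q=\Pp(U=0)>0$ and that $\nu$ is carried by $[r,R]\subset(0,\infty)$. Put $v_0(y)=qr(N-y)$. The functions $v$ with $v(y)/y$ non-increasing and $v_0\le v\le RN$ form a compact convex subset $\mathcal K$ of $L^1(0,N)$.

For $v\in\mathcal K$, consider the process of Lemma~\ref{lem:proc}, made to wait at $N$ until its next jump if it gets there. Let $Y_w$ be its value at time $0$, when it is started from $0$ at the last earlier jump with zero mark. Then $Y_w>0$, and \eqref{eq:bal} holds on $(0,N)$ by the converse just noted. Define
\[
\hat v(y)=\int w\,\Pp(UY_w<y\le Y_w)\,\nu(\ddr w).
\]
By (H), the map $v\mapsto\max\{v_0,\hat v\}$ sends $\mathcal K$ into itself. It is continuous. Indeed, convergence in $\mathcal K$ implies locally uniform convergence of $\tau$ and of its inverse, extended by the value $N$, and $Y_w$ is obtained from these by finitely many compositions. Schauder's theorem gives a fixed point $v$.

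For this $v$, the measure $\int\eta_w\,\nu(\ddr w)$ has density $\hat v/v\le1$ on $(0,N)$. It therefore gives mass at least $N-y$ to $[y,N]$, whence $\hat v\ge v_0$. So $v=\hat v$, the density equals one, there is no mass at $N$, and we have a profile.

In general, restrict $\nu$ to $[1/j,j]$, replace $G$ by $1/j+(1-1/j)G$, and let $\eta^j$ be a profile with speed $v_j$. The compactness argument after Lemma~\ref{lem:apriori} applies to the $\eta^j$. It gives a limit $\eta$ with first marginal $\nu$ and second marginal dominated by Lebesgue measure. As in \eqref{eq:conv}, $v_j$ converges pointwise to the function $v$ defined from $\eta$ by \eqref{eq:fill}. The convergence is locally uniform, since $v_j(y)/y$ is monotone and $v$ is continuous.

Hence \eqref{eq:bal} passes to the limit, when tested against continuous functions of $(w,y)$ with compact support in $(0,\infty)^2$. Integrating it over $w$ shows that the second marginal of $\eta$ is Lebesgue measure wherever $v>0$. As $G>0$ on $(0,1]$, this holds up to the supremum of its support. The total mass is $N$, so \eqref{eq:fill} holds. \hfill$\square$
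\end{proof}

The central step couples the list with independent copies of the process of Lemma~\ref{lem:proc}. Condition (H) says that, on a logarithmic scale, the list pushes shallow items faster than deep ones, whatever its configuration. The rearrangement inequality then removes the unknown configuration from the computation.

\begin{prop}\label{prop:couple}
Assume {\rm(A)}, {\rm(H)} and {\rm(L)}. Then $\bar\mu=\eta$ for every profile $\eta$.
\end{prop}

\begin{proof}
\emph{Step 1: the coupling.} Let $Q(s)=\inf\{r\ge0:N(r)\le s\}$. By (A), $w_{\lceil sm\rceil}\to Q(s)$ for almost every $s>0$, where $w_i=0$ for $i>n$. Take independent $\zeta_i$ uniform on $((i-1)/m,i/m)$, and put $w_i'=Q(\zeta_i)$ and $\lambda_i=w_i/w_i'$. Call $i$ \emph{matched} if $1/2\le\lambda_i\le2$.

For matched $i$, start $Y_i$ from $\eta_{w_i'}$, independently of the list and of the other items. Let it move at speed $\lambda_iv$, and multiply it by the mark at each request for $i$. By Lemma~\ref{lem:proc} and a time change, the $Y_i$ are stationary. They are also independent of one another.

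Observe the system at a uniform time in $[0,m]$, and let $\Pi_n$ be the mean of $m^{-1}\sum\delta_{(w_i,x_i,Y_i)}$, summed over matched items. For weights in a compact set, $\lambda_i\to1$ in probability for all but $o(m)$ items. So a subsequential limit $\Pi(\ddr w,\ddr x,\ddr y)$ has $(w,x)$-marginal $\bar\mu$ and $(w,y)$-marginal $\eta$. We shall prove that $x=y$ almost everywhere for $\Pi$.

\emph{Step 2: the test function.} Fix $0<\eps<\delta<y_1<y_2<y_3<L$, with $L=N$ if $N<\infty$ and $L$ large otherwise. Define
\begin{gather*}
\ell(x)=\log^+\frac{x\wedge L}{\eps},\qquad \omega(t)=u(t\vee y_1)\,\one_{\delta<t<L},\\
g(y)=\int_{y\vee\delta}^{L}\frac{\omega(t)}{v(t)}\,\ddr t\quad(y<L),\qquad g(y)=0\quad(y\ge L).
\end{gather*}
On $(0,L)$, both $s\ell'(s)$ and $t|g'(t)|$ are non-decreasing and bounded by one.

Let $\chi:(0,\infty)\to[0,1]$ be continuous with compact support. The functional $m^{-1}\sum\chi(w_i)\ell(x_i)g(Y_i)$, summed over matched items, is bounded uniformly in $n$. By Dynkin's formula, its drift at the observation time has mean $O(1/m)$. The motion of the $Y_i$ and each item's own requests contribute, in the limit,
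\begin{equation}\label{eq:own}
\int\chi(w)\Big\{-\ell(x)\omega(y)+w\,\E_U\big[\ell(Ux)g(Uy)-\ell(x)g(y)\big]\Big\}\,\ddr\Pi .
\end{equation}
The remaining contribution comes from items being pushed down. It equals
\[
\Sigma_n=\frac1m\sum\chi(w_i)\,g(Y_i)\,V(X_i+1)\,\big[\ell(x_i+1/m)-\ell(x_i)\big],
\]
where $V(j)=\sum_{l:X_l\ge j}w_l\,G(j/X_l)$.

\emph{Step 3: rearrangement.} With $j=X_i+1$, the bracket vanishes for $j\le\eps m$, and is at most $(1+o(1))/j$ otherwise. By (H), $V(j)/j$ is non-increasing in $j$ for every configuration.

The number of $Y_i\le y$ has mean and variance at most $my$. Hence, with probability tending to one, it is at most $m(y+\eps)$ for all $y\le L$. On this event the $l$--th largest of the $g(Y_i)$ is at most $g(l/m-\eps)$. The places $j$ are distinct, so the rearrangement inequality gives
\[
\Sigma_n\le\frac{1+o(1)}{m}\sum_{j>\eps m}\frac{V(j)}{j}\,g\Big(\frac jm-2\eps\Big).
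\]
Off this event we use $\Sigma_n\le g(0)\ell(L)\Lambda_n(\eps)$ and uniform integrability. Inserting the definition of $V$ and using \eqref{eq:conv},
\[
\limsup\E\Sigma_n\le\int_{x>\eps}w\int_\eps^xG(s/x)\,g(s-2\eps)\,\frac{\ddr s}{s}\,\ddr\bar\mu .
\]
The difference $g(s-2\eps)-g(s)$ vanishes for $s\le\delta$. Its integral against $\ddr s/s$ is at most $\int_\delta^\infty2\eps t^{-2}\,\ddr t=2\eps/\delta$. With $\mathcal A(x)=\int_0^x\ell'g$, it follows that
\begin{equation}\label{eq:push}
\limsup\E\Sigma_n\le\int w\,\E_U[\mathcal A(x)-\mathcal A(Ux)]\,\ddr\Pi+\frac{2\eps}{\delta}M_{\bar\mu}(\delta).
\end{equation}

Next put $\mathcal B(y)=\int_0^y\ell g'$. By \eqref{eq:fill},
\begin{equation}\label{eq:ref}
\int w\,\E_U[\mathcal B(y)-\mathcal B(Uy)]\,\ddr\Pi=\int_0^L\mathcal B'v=-\int\ell(y)\omega(y)\,\ddr\Pi .
\end{equation}
Combine \eqref{eq:own}--\eqref{eq:ref} and let $\chi\uparrow1$. This is legitimate, because the integrands are dominated by a multiple of $\one_{y<L}+w\one_{x>\eps}$. We obtain
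\begin{multline}\label{eq:key}
\int(\ell(x)-\ell(y))\,\omega(y)\,\ddr\Pi\\
\le\int w\,\E_U[c(Ux,Uy)-c(x,y)]\,\ddr\Pi+\frac{2\eps}{\delta}M_{\bar\mu}(\delta),
\end{multline}
where
\[
c(x,y)=\ell(x)g(y)-\mathcal A(x)-\mathcal B(y)=\int_y^x\ell'(s)\,(g(y)-g(s))\,\ddr s .
\]

\emph{Step 4: the right side of \eqref{eq:key}.} The number $c(x,y)$ is the integral of $\ell'(s)|g'(t)|$ over the triangle $\{y<t<s<x\}$ or $\{x<s<t<y\}$. So $0\le c\le\log^2(L/\eps)$. Since $s\ell'(s)$ and $t|g'(t)|$ are non-decreasing, $c(Ux,Uy)\le c(x,y)$ whenever $x,y\le L$. The integral on the right of \eqref{eq:key} is therefore at most
\[
R_L=\log^2(L/\eps)\,\big(M_{\bar\mu}(L)+M_\eta(L)\big).
\]
If $N<\infty$, then $R_L=0$ by Lemma~\ref{lem:gaps}(b). If $N=\infty$, apply \eqref{eq:tail} with $r=L^{-1/2}$, for which $N(r)=O(L^{1/2})$. By (L), $R_L\to0$ as $L\to\infty$.

\emph{Step 5: the left side of \eqref{eq:key}.} Let $\sigma$ be the measure $-\ddr u$ on $(y_1,L)$ together with a mass $u(L-)$ at $L$. Its total mass is $u(y_1)$, and
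\[
\int\log(t/y_1)\,\sigma(\ddr t)=\int_{y_1}^Lu(t)\,\frac{\ddr t}{t}\le\frac{M_\eta(y_1)}{y_1}.
\]
The left side of \eqref{eq:key} equals $\int\sigma(\ddr t)\int_{\delta<y\le t}(\ell(x)-\ell(y))\,\ddr\Pi$. Restricted to $\{\delta<y\le t\}$, the measure $\Pi$ has mass $t-\delta$, and its $x$-marginal has density at most one. Hence
\[
\int_{\delta<y\le t}(\ell(x\wedge t)-\ell(y))\,\ddr\Pi\ge\int_0^{t-\delta}\ell-\int_\delta^t\ell\ge-\delta\log\frac{\edr t}{\delta}.
\]
Also $\ell(x)-\ell(x\wedge t)$ is non-negative, and is at least $\log(y_3/y_2)$ when $t<y_2$ and $x>y_3$. Therefore
\begin{multline*}
(u(y_1)-u(y_2))\,\log\frac{y_3}{y_2}\;\Pi(\delta<y\le y_1,\;x>y_3)\\
\le R_L+\frac{2\eps}{\delta}M_{\bar\mu}(\delta)+\delta\Big[u(y_1)\log\frac{\edr y_1}{\delta}+\frac{M_\eta(y_1)}{y_1}\Big].
\end{multline*}
Let $L\to\infty$ if $N=\infty$, then $\eps\to0$, and then $\delta\to0$. As $u$ is strictly decreasing, $\Pi(y\le y_1,\,x>y_3)=0$ for all $y_1<y_3<N$. Thus $x\le y$ almost everywhere. For each $t<N$, the sets $\{y\le t\}$ and $\{x\le t\}$ are then nested and both have mass $t$. So $x=y$ almost everywhere. \hfill$\square$
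\end{proof}

Every $\nu$ is the limit in (A) of some sequence of lists. One may take $w_i=Q((i-1/2)/m)$, with $m=n/N$ if $N<\infty$ and $m=\sqrt n$ otherwise. Hence Proposition~\ref{prop:couple} also shows that the profile is unique. Together with Proposition~\ref{prop:exist} and \eqref{eq:conv}, it gives the following result.

\begin{thm}\label{thm:limit}
Assume {\rm(A)}, {\rm(H)} and {\rm(L)}. There is exactly one profile $\eta$, the measures $\bar\mu_n$ converge vaguely to it, and for every $y>0$
\[
\lim_{n\to\infty}\frac{W_n}{m}\,\Pp(S_n>my)=M_\eta(y)=\int w\,\Pp(Y_w>y)\,\nu(\ddr w).
\]
\end{thm}

For instance, let the weights be independent, with common law $\nu$ and finite mean. Then (A) holds almost surely with $m=n$, and (L) is automatic. Under (H), $S_n/n$ converges in law, and the limit has tail $M_\eta(y)/\int w\,\ddr\nu$. For move-to-front this is the theorem of \cite{bhp}.

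\section{The $\gamma$-stable model}

Let $0<\gamma<1$ and $\nu(\ddr w)=\gamma\,w^{-1-\gamma}\,\ddr w/\Gamma(1-\gamma)$, so that $\psi(s)=s^\gamma$. Put $\varphi(s)=1-\E U^{s/\gamma}$ and
\begin{equation}\label{eq:rho}
\rho=\prod_{j=1}^\infty\frac{\varphi(j+1-\gamma)\,\varphi(j-\gamma)^{1/\gamma-1}}{\varphi(j)^{1/\gamma}},\qquad K_0=(1-\gamma)\,\Gamma(1-\gamma)^{1/\gamma}.
\end{equation}
The profile is expressed through the variable
\[
I=\sum_{j\ge0}\mathbf e_j\,(U_1\cdots U_j)^{1/\gamma},
\]
where all factors are independent and the $U_j$ are copies of $U$. This is the exponential functional of a possibly killed compound Poisson process. Its role as the invariant law of an additive increase, multiplicative decrease process is known \cite{grz}, and so is the moment recursion used below \cite{by}.

\begin{prop}\label{prop:stable}
Under {\rm(H)}, the profile is given by $Y_w=C(I/w)^\gamma$ with $C=\E I^{-\gamma}/\Gamma(1-\gamma)$, and
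\[
M_\eta(y)=\rho\,\gamma\,y^{1-1/\gamma}.
\]
Moreover
\[
\frac{1}{1-\gamma}\Big(\frac{\sin\pi\gamma}{\pi\gamma}\Big)^{1/\gamma}\le\rho\le1 .
\]
The lower bound is attained by uniform $U$, and the upper bound only by $U=0$.
\end{prop}

\begin{proof}
Since $I\ge\mathbf e_0$ and $U<1$, the moments $e(s)=\E I^s$ are finite for $s>-1$. We have $I\overset{d}{=}\mathbf e+U^{1/\gamma}I$, so \eqref{eq:fixed} holds with $\tau(y)=(y/C)^{1/\gamma}$. Also
\[
\int\Pp(Y_w\le y)\,\nu(\ddr w)=\E\,N\big(I/\tau(y)\big)=y .
\]
Integrating the resulting balance equation over $w$ shows that $v=1/\tau'$. So this is the profile, and
\[
M_\eta(y)=\E\int_0^{I/\tau(y)}w\,\nu(\ddr w)=\frac{K}{K_0}\,\gamma\,y^{1-1/\gamma},\qquad K=e(1-\gamma)\,e(-\gamma)^{1/\gamma-1}.
\]

Integration by parts in $\mathbf e$ gives $e(s-1)=r(s)e(s)$ for $s>0$, where $r(s)=\varphi(s)/s$. Iterating,
\[
K=\frac{e(l+1-\gamma)\,e(l-\gamma)^{1/\gamma-1}}{e(l)^{1/\gamma}}\;\prod_{j=1}^l\frac{r(j+1-\gamma)\,r(j-\gamma)^{1/\gamma-1}}{r(j)^{1/\gamma}} .
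\]
By log-convexity of $e$, the first factor lies between $1$ and $(r(l)/r(l+1))^{1-\gamma}$, so it tends to one. For $U=0$ we have $\varphi=1$ and $K=K_0$. Dividing the two products gives $K/K_0=\rho$.

Now $j=\gamma(j+1-\gamma)+(1-\gamma)(j-\gamma)$. The function $\varphi$ is log-concave, and strictly so unless $U=0$. Hence each factor in \eqref{eq:rho} is at most one, with equality only for $U=0$.

By (H), $G(t)/t=\lambda([t,1])$ for some measure $\lambda$ on $(0,1]$. Therefore
\[
\varphi(s)=\frac s\gamma\int_0^1G(t)\,t^{s/\gamma-1}\,\ddr t=\frac{s}{s+\gamma}\int z^{1+s/\gamma}\,\lambda(\ddr z).
\]
The last integral is log-convex in $s$, and equals one for uniform $U$. So uniform $U$ minimizes each factor. In that case $I$ has the gamma law with parameter $1+\gamma$, and $K=\Gamma(1+\gamma)^{-1/\gamma}$. The reflection formula gives the stated value of $\rho$. \hfill$\square$
\end{proof}

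We can now return to the random popularities of \cite{kingman,llp}. Probabilities and expectations below include the randomness of the weights.

\begin{thm}\label{thm:stable}
Let $(p_1,\dots,p_n)$ be the normalized increments of a $\gamma$-stable subordinator over $n$ intervals of equal length. Let $m\to\infty$ with $m/n\to0$.
\begin{itemize}
\item[(i)] For every rule, $\limsup m^{1/\gamma-1}\,\Pp(S_n>m)\le\Gamma(1/\gamma)$.
\item[(ii)] Under {\rm(H)}, $\Pp(S_n>m)\sim\rho\,\Gamma(1/\gamma)\,m^{1-1/\gamma}$.
\item[(iii)] Under {\rm(H)}, for every real $k>0$,
\[
\E S_n^k\;\left\{\begin{array}{ll}
=O(1)&\text{ if }\gamma<\frac1{k+1},\\[3pt]
\sim\rho\,k\,\Gamma(k+1)\log n&\text{ if }\gamma=\frac1{k+1},\\[3pt]
\sim C_k\,n^{k+1-1/\gamma}&\text{ if }\gamma>\frac1{k+1}.
\end{array}\right.
\]
Here $C_k=\Gamma(1+1/\gamma)\int_0^1ky^{k-1}M_{\eta'}(y)\,\ddr y\in(0,\infty)$, and $\eta'$ is the profile for the probability measure with Laplace transform $\edr^{-s^\gamma}$.
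\end{itemize}
\end{thm}

\begin{proof}
Let $\E\edr^{-s\xi_t}=\edr^{-ts^\gamma}$, and take as weights the increments $\xi_{i/n}-\xi_{(i-1)/n}$ multiplied by $m^{1/\gamma}$. Then
\[
m^{1/\gamma-1}\,\Pp(S_n>my\mid\xi)=M_n(y)/\xi_1 .
\]
The left side of (A) has mean $(n/m)(1-\edr^{-ms^\gamma/n})$ and variance $O(1/m)$. So every subsequence has a further one along which (A) holds almost surely. The limit is $\psi(s)=s^\gamma$ if $m/n\to0$, and $\psi(s)=1-\edr^{-s^\gamma}$ if $m=n$. Condition (L) holds in both cases.

By \eqref{eq:tail}, $\xi_1\Pp(S_n>m\mid\xi)$ is at most twice the sum of all but the $l=\lfloor\kappa m/2\rfloor$ largest increments. This sum is at most $\sum_{i>l}J_i$, where $J_1>J_2>\cdots$ are the jumps of $\xi$ on $[0,1]$. Now $J_i$ is a constant times the power $-1/\gamma$ of a gamma variable with parameter $i$, so $\|J_i\|_4\le Ci^{-1/\gamma}$ for large $i$. Also $1/\xi_1$ has moments of all orders. Hence
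\begin{equation}\label{eq:L2}
\sup_{n\ge1}\;\sup_{x>0}\;x^{1/\gamma-1}\,\big\|\Pp(S_n>x\mid\xi)\big\|_2<\infty .
\end{equation}
We may therefore take expectations in Theorems~\ref{thm:comp} and~\ref{thm:limit}. Since $\E\xi_1^{-1}=\Gamma(1+1/\gamma)$, Theorem~\ref{thm:comp} gives (i), and Theorem~\ref{thm:limit} with Proposition~\ref{prop:stable} gives (ii).

For (iii), write $\E S_n^k=\int_0^nkx^{k-1}\Pp(S_n>x)\,\ddr x$. The first case follows from \eqref{eq:L2}. In the second, (ii) holds for every choice of $m$ allowed there, so it holds uniformly on $A\le x\le n/A$ as $A\to\infty$. By \eqref{eq:L2}, the rest of the integral is $O(\log A)$. In the third case take $m=n$, substitute $x=ny$, and use dominated convergence. \hfill$\square$
\end{proof}

For example, at Kingman's critical index $\gamma=1/2$, every rule satisfying (H) has
\[
\E S_n\sim\rho\log n,\qquad\rho=\prod_{j=1}^\infty\frac{(1-\E U^{2j-1})(1-\E U^{2j+1})}{(1-\E U^{2j})^2}.
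\]
Move-to-front gives $\rho=1$, and uniform reinsertion gives $\rho=8/\pi^2$.

The same constants govern Zipf's law $p_i\propto i^{-1/\gamma}$. Here (A) holds with $w_i=(\Gamma(1-\gamma)\,i/m)^{-1/\gamma}$ and the stable $\nu$. Let $S_n^*$ be the cost under the best fixed order, so that $(W_n/m)\Pp(S_n^*>m)\to\gamma/K_0$. Under (H), for $m\to\infty$ and $m/n\to0$,
\[
\frac{\Pp(S_n>m)}{\Pp(S_n^*>m)}\longrightarrow\rho K_0 .
\]
For move-to-front this is Jelenkovi\'c's constant $K_0$ \cite{jel}. For uniform reinsertion it is $\Gamma(1+\gamma)^{-1/\gamma}$. When $p_i\propto i^{-2}$, integrating as in the critical case above, with \eqref{eq:tail} as the uniform bound, gives
\[
\lim_{n\to\infty}\frac{\E S_n}{\E S_n^*}=\left\{\begin{array}{ll}
\pi/2&\text{ for move-to-front,}\\[2pt]
4/\pi&\text{ for uniform reinsertion.}
\end{array}\right.
\]
By Theorem~\ref{thm:comp}, the upper limit of this ratio is at most $\pi/2$ for every law of $U$.

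Two questions remain open. We have not proved that $S_n$ converges without rescaling in the stable model when $U\ne0$. Nor have we proved Theorem~\ref{thm:limit} without (H). For a constant $U=\theta>0$, formula \eqref{eq:rho} suggests that the last ratio tends to
\[
\frac\pi2\prod_{j\ge1}\frac{(1-\theta^{2j-1})(1-\theta^{2j+1})}{(1-\theta^{2j})^{2}},
\]
but for these rules only the comparison with move-to-front is established here.

\end{document}
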